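# The number of Kronecker products needed for the hierarchical restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker product of $L$ restricted isometries obeys restricted isometry bounds on $L$-level hierarchically sparse vectors (HiRIP), but the distortions of its factors accumulate. We determine how far a sum of $r$ Kronecker products can repair this. Let the factors have size $m\times n$ and let each level have sparsity $s$, where $2\le s\le m\le n/2$. A fixed HiRIP constant below one requires $\log 2r\gtrsim 1+L\sqrt{s/m}$. The lower isometry bound alone, taken relative to the mean squared column norm, requires $\log 2r\gtrsim 1+Ls/m$. Both results allow arbitrary cancellations between the terms. Both are attained up to factors polylogarithmic in $n$, the first provided $m\gtrsim s\log n$. For $s=L$, $n=L^4$ and total sparsity $S=s^L$, it follows that the HiRIP takes $S^{3+o(1)}$ rows with any number of terms polynomial in $L$. In contrast, polynomially many terms reduce the rows needed for the lower isometry bound from $S^{3+o(1)}$ to $S^{2+o(1)}$.

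## I. Introduction

Compressed sensing asks when a structured vector $x$ can be reconstructed from few noisy measurements $y=\Phi x+e$ over $\mathbb K\in\{\mathbb R,\mathbb C\}$. Many answers rest on the restricted isometry property (RIP),
$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2\qquad\text{for all structured }x .$$
The two inequalities play different roles. Every decoder that is robust to noise needs a lower bound. The upper bound enters the analysis of efficient decoders, such as hard thresholding. We show that for deep sparsity hierarchies the two inequalities need very different numbers of Kronecker products, and we find both numbers.

### A. Sums of Kronecker products

The ordinary RIP of Kronecker products was studied in Refs. [5], [6]. Roth, Flinth, Kueng, Eisert and Wunder [1] showed that these matrices are much better suited to hierarchical sparsity. The HiRIP constant of $A_1\otimes\dots\otimes A_L$ is at most
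$$\prod_{\ell=1}^L\bigl(1+\delta_s(A_\ell)\bigr)-1, \tag{1}$$
where $\delta_s$ is the RIP constant for $s$-sparse vectors. This gives recovery guarantees for the HiHTP algorithm [2], and it allows a large matrix to be certified by inspecting its small factors. The drawback is that (1) asks for $\delta_s(A_\ell)\lesssim1/L$ on average, so the factors must grow with the depth.

Ref. [1] also proposes sums of Kronecker products. We ask whether such sums avoid the drawback, and consider all matrices
$$\Phi=\sum_{j=1}^r w_j\otimes A_{j,1}\otimes\dots\otimes A_{j,L},\qquad A_{j,\ell}\in\mathbb K^{m\times n}. \tag{2}$$
The $w_j$ are column vectors of any common length. Scalars $w_j$ give plain sums, and orthogonal $w_j$ give $r$ products stacked on top of each other. Absorbing $w_j$ into $A_{j,1}$ always yields a plain sum.

### B. Deep sparsity hierarchies

A vector of length $n^L$ is $(s,\dots,s)$-sparse if at most $s$ of its $n$ blocks are non-zero and the same holds recursively inside each block. For $2\le s\le m\le n/2$ and fixed distortion, we prove that the least number of terms satisfies
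$$\log 2r\approx 1+L\sqrt{s/m}\quad\text{(HiRIP)},\qquad\quad \log 2r\approx 1+Ls/m\quad\text{(lower inequality)}.$$
Here $\approx$ hides factors polylogarithmic in $n$. The construction for the HiRIP assumes $m\gtrsim s\log n$, and the lower inequality refers to matrices with mean squared column norm one. In particular, for fixed $s,m,n$, robust recovery by any method needs exponentially many terms in $L$.

The closest earlier results are the extensions of (1) to block-dependent inner matrices [3] and to other support models [4]. Ref. [3] includes partial converses for the individual constituent matrices. We know of no published lower bound on $r$ for the HiRIP. In a different setting, Ref. [7] proves exponential lower bounds on the number of rank-one queries needed for trace and norm estimation, under a conditioning assumption. We make no such assumption, and each of our terms already supplies $m^L$ measurements.

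There are two obstacles. For the lower bounds, the terms of (2) may cancel almost completely, so no single term need resemble $\Phi$. We handle this by correlation rounding [8], in the quantum form of Brandão and Harrow [9], preceded by a random reduction to two-dimensional factors. For the constructions, the number of supports is doubly exponential in $L$, which rules out a direct union bound. We handle this with truncated product expansions, an idea familiar from limited independence [10].

Section II states and proves the results. Section III applies them to the certifiable regime of Ref. [1].

## II. Main Results

Throughout, $2\le s\le m\le n/2$ and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for Schatten norms, and $K_\Omega$ for the principal submatrix of $K$ on $\Omega$.

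**Definition 1 (Trees and boxes).** A set $\Omega\subseteq[n]^L$ is an *$s$-tree* if every word of length less than $L$ has at most $s$ one-letter extensions that are prefixes of elements of $\Omega$. A *box* is a set $T_1\times\dots\times T_L$ with all $|T_\ell|=s$.

A vector is $(s,\dots,s)$-sparse exactly when its support is an $s$-tree. Boxes are $s$-trees. Fixing the letters on some levels of an $s$-tree leaves an $s$-tree on the other levels, which we call a *slice*.

**Definition 2 (Isometry bounds).** Let $\Lambda_+(\Phi)$ and $\Lambda_-(\Phi)$ be the maximum and minimum of $\|\Phi x\|^2$ over $(s,\dots,s)$-sparse unit vectors. Let $\nu(\Phi)=\|\Phi\|_2^2/n^L$ be the mean squared column norm.

Thus $\Lambda_-\le\nu\le\Lambda_+$. The HiRIP constant is at most $\delta$ when $1-\delta\le\Lambda_-$ and $\Lambda_+\le1+\delta$.

**Theorem 1 (HiRIP).**

(a) *Every matrix of the form (2) satisfies*
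$$\Lambda_+\ \ge\ (2r)^{-2}\exp\!\bigl(cL\sqrt{s/m}\bigr)\,\nu .$$
*Hence a HiRIP constant at most $\delta<1$ forces $2\log 2r\ge cL\sqrt{s/m}-\log\frac{1+\delta}{1-\delta}$.*

(b) *Let $0<\delta<1$ and $m\ge C_\delta\, s\log n$. There is a real matrix of the form (2) with unit columns, $rm^L$ rows, HiRIP constant at most $\delta$, and*
$$\log r\le C_\delta\,L\sqrt{s/m}\,\log^{3/2}n .$$

**Theorem 2 (Lower inequality).**

(a) *Every matrix of the form (2) satisfies*
$$\Lambda_-\ \le\ 2\exp\!\Bigl(-\frac{cLs}{m\log 2r}\Bigr)\,\nu .$$
*If $r=1$, then also $\Lambda_-\le\exp(-cL\sqrt{s/m})\,\nu$.*

(b) *Let $0<\delta<1$. There is a real matrix of the form (2) with unit columns, at most $rm^L$ rows, $\Lambda_-\ge1-\delta$, and*
$$\log r\le C\bigl(Ls/m+\log(2/\delta)\bigr)\log n .$$

Theorem 2 concerns all decoders. Suppose a decoder guarantees $\|\hat x-x\|\le t\|e\|$ for all $(s,\dots,s)$-sparse $x$ and all $e$. The pairs $(x,e)=(0,0)$ and $(x,-\Phi x)$ produce the same data, so $t\ge\Lambda_-^{-1/2}$. Conversely, least squares over all $s$-trees achieves $t=2\Lambda_-^{-1/2}$, with $\Lambda_-$ taken at sparsity $2s$.

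### A. Removing cancellations

We first need some notation. A *state* is a positive semidefinite matrix of trace one on a tensor product of finite-dimensional complex spaces. For a set $V$ of factors, $\rho^V$ is the partial trace of $\rho$ over the other factors. For a vector $\psi$ we put $\psi^V=(\psi\psi^*)^V$. For $\rho\succeq0$, let
$$\iota(\rho)=\operatorname{tr}\rho-\|\rho\| .$$

We use the von Neumann entropy $H$, the mutual information $I(\cdot:\cdot)$, their chain rules, and the following standard facts [11].

- A state of rank at most $r$ has entropy at most $\log r$. Every state has $H(\rho)\ge-\log\|\rho\|\ge\iota(\rho)$.
- Conditioning on further classical variables does not increase entropy, and $I(X:R)\le H(R)$ for classical $X$.
- Pinsker's inequality: $\|\rho^{XR}-\rho^X\otimes\rho^R\|_1^2\le2I(X:R)$.
- The Alicki–Fannes inequality [12], in a weakened form: if $\dim Q=2$, then $|H(Q|R)_\rho-H(Q|R)_\sigma|\le C\|\rho-\sigma\|_1^{1/2}$, whatever the dimension of $R$.

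Let $z_1,z_2,\dots$ be independent and uniform among the six eigenvectors of the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$, scaled so that $\|z_i\|^2=2$. Then $\mathbb E z_iz_i^*=\mathrm{Id}$. A set of factors used as a subscript, as in $z_W^*\psi$, means that the corresponding maps are applied to all factors in the set.

**Lemma 3.** *Let the unit vector $\psi$ be a sum of $r$ product vectors. Let $J$ be a set of $2k$ factors, each of dimension two, and suppose $\eta=(\log r)/k\le1$. Then*
$$\frac1{2k}\sum_{\ell\in J}\mathbb E\,\iota\bigl((z^*_{J\setminus\ell}\psi)^{\ell}\bigr)\le C\eta^{1/4}.$$

*Proof.* Write $Q_i$ for factor $i$. Let $X_i$ be the outcome of measuring it with the six operators $(\mathrm{Id}\pm\sigma_t)/6$. The $\ell$-th expectation in the lemma is the mean value of $\iota$ on the state of $Q_\ell$ conditioned on $X_{J\setminus\ell}$. It is therefore at most $H(Q_\ell|X_{J\setminus\ell})$.

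Consider any state on $Q\otimes R$ with $\dim Q=2$, and let $X$ be the outcome of this measurement on $Q$. Expand
$$\Delta=\rho^{QR}-\rho^Q\otimes\rho^R=\tfrac12\sum_{t=1}^3\sigma_t\otimes\Delta_t .$$
The measurement turns $\Delta$ into six blocks $\pm\Delta_t/6$. Their total trace norm is $\frac13\sum_t\|\Delta_t\|_1\ge\frac13\|\Delta\|_1$. The Alicki–Fannes and Pinsker inequalities thus give
$$I(Q:R)\le C\|\Delta\|_1^{1/2}\le C\,I(X:R)^{1/4}. \tag{3}$$

For $0\le a,b<k$, choose disjoint $\{\ell\},W,U\subseteq J$ uniformly with $|W|=a$ and $|U|=b$. Put
$$f(a,b)=\mathbb E\, I(X_\ell:Q_U|X_W),\qquad g(a,b)=\mathbb E\, H(Q_\ell|Q_UX_W).$$
Every partial trace of $\psi\psi^*$ has rank at most $r$. The chain rules therefore give, with random sets $W',U'$ of size $k$,
$$\sum_af(a,b)=\mathbb E\, I(X_{W'}:Q_U)\le\log r,\qquad \sum_bg(a,b)=\mathbb E\, H(Q_{U'}|X_W)\le\log r .$$
Finally,
$$H(Q_\ell|X_{J\setminus\ell})\le H(Q_\ell|X_W)=H(Q_\ell|Q_UX_W)+I(Q_\ell:Q_U|X_W).$$
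Average this over $a,b,\ell,W,U$. Applying (3) for each value of $X_W$, followed by Jensen's inequality, bounds the average by $\eta+C\eta^{1/4}$. ∎

The Gram matrix of a single Kronecker product is supported on an $m$-dimensional subspace at every level. The next lemma shows that, on most levels, the Gram matrix of a sum is a short *positive* combination of matrices that nearly have this property.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $\Phi\ne0$ be of the form (2), let $L\ge C_0\log2r$, and put $\rho=\Phi^*\Phi/\|\Phi\|_2^2$. Then there are a set $V\subseteq[L]$ of size $v\ge L/2$, a convex combination of states $\rho^V=\sum_{a=1}^{r^2+1}p_a\rho_a$, and orthogonal projections $P_{a\ell}$ of rank $m$ on $\mathbb C^n$, such that*
$$\sum_ap_a\,\frac1v\sum_{\ell\in V}\operatorname{tr}\bigl(\rho_a^{\ell}(\mathrm{Id}-P_{a\ell})\bigr)\le\frac1{100}. \tag{4}$$

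*Proof.* Let $\psi=\|\Phi\|_2^{-1}\sum_ie_i\otimes\overline{\Phi e_i}$. Group the input and output spaces of level $\ell$ into one factor $\mathbb C^n\otimes\mathbb C^m$, and keep the space of the $w_j$ as an extra factor. Then $\psi$ is a sum of $r$ product vectors. Tracing out all output spaces gives $\rho$.

Let $\Gamma_1,\dots,\Gamma_L$ be independent $2\times nm$ matrices with independent complex Gaussian entries of variance $1/2$. Then $\mathbb E\Gamma_\ell^*\Gamma_\ell=\mathrm{Id}$. We claim that
$$\mathbb E\,\iota(\Gamma_\ell\,\omega\,\Gamma_\ell^*)\ge c\,\iota(\omega)\qquad\text{for all }\omega\succeq0 . \tag{5}$$
By homogeneity, let $\omega$ have trace one and eigenvalues $q_i$. By unitary invariance, $\Gamma_\ell\omega\Gamma_\ell^*$ is distributed as
$$\sum_iq_i\,g_ig_i^*\ \succeq\ \sum_{i<j}q_iq_j\,(g_ig_i^*+g_jg_j^*),$$
where the $g_i\in\mathbb C^2$ are independent Gaussian vectors. On $2\times2$ matrices, $\iota$ is the smallest eigenvalue, which is superadditive. Each bracket is almost surely invertible, so its smallest eigenvalue has a fixed positive mean. Since $2\sum_{i<j}q_iq_j=1-\sum_iq_i^2\ge\iota(\omega)$, this proves (5).

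Put $\xi_i=z_i^*\Gamma_i$, so that $\mathbb E\xi_i^*\xi_i=\mathrm{Id}$. Fix $J\subseteq[L]$ of size $2k$. The vector $\Gamma_J\psi$ is again a sum of $r$ product vectors, and $\mathbb E\|\Gamma_J\psi\|^2=1$. Moreover,
$$(z^*_{J\setminus\ell}\Gamma_J\psi)^\ell=\Gamma_\ell\,(\xi_{J\setminus\ell}\psi)^\ell\,\Gamma_\ell^* .$$
Apply Lemma 3 to the normalisation of $\Gamma_J\psi$, multiply by $\|\Gamma_J\psi\|^2$, and take expectations. With (5) this gives
$$\frac1{2k}\sum_{\ell\in J}\mathbb E\,\iota\bigl((\xi_{J\setminus\ell}\psi)^\ell\bigr)\le C\Bigl(\frac{\log r}{k}\Bigr)^{1/4}.$$
Take $k$ to be a large constant multiple of $\log2r$, rounded up, so that the right side is at most $1/100$. Take $C_0$ large enough that $L\ge4k$. Averaging over $J$, we find a set $W$ of size $2k-1$ such that $V=[L]\setminus W$ satisfies
$$\frac1v\sum_{\ell\in V}\mathbb E\,\iota\bigl((\xi_W\psi)^\ell\bigr)\le\frac1{100}.$$

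We also have $\psi^V=\mathbb E(\xi_W\psi)^V$. After normalising and reweighting, $\psi^V$ is therefore the mean of a random state $\omega$ for which $v^{-1}\sum_\ell\iota(\omega^\ell)$ has mean at most $1/100$. All these states are supported on the span of the same $r$ product vectors. Hence the pairs $(\omega,\ v^{-1}\sum_\ell\iota(\omega^\ell))$ lie in a real affine space of dimension at most $r^2$. By Carathéodory's theorem, their mean is a convex combination of $r^2+1$ of them. Call the corresponding states $\omega_a$.

A top eigenvector of $\omega_a^\ell$ is an element of $\mathbb C^n\otimes\mathbb C^m$. It thus lies in the range of $P_{a\ell}\otimes\mathrm{Id}$ for some projection $P_{a\ell}$ of rank $m$. Let $\rho_a$ be $\omega_a$ with the output spaces traced out. Then $\operatorname{tr}(\rho_a^\ell P_{a\ell})\ge\|\omega_a^\ell\|$, which proves (4). ∎

### B. The lower bounds

We begin with three reductions.

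1. For real $\Phi$, allowing complex vectors does not change $\Lambda_\pm$, because real and imaginary parts can be treated separately. We therefore work over $\mathbb C$.
2. In this subsection, $\Lambda_\pm$ are taken only over vectors supported in boxes. This strengthens both claims.
3. Keeping a random set of $2m$ letters on each level preserves the form (2), and it preserves $\nu$ on average. Some choice does not decrease $\nu$, and some choice does not increase it. We may therefore assume $n=2m$ in both proofs.

Put $\theta=(s-1)/(n-1)$, so that $s/(4m)\le\theta\le1/2$. Suppose that $Y_T$ is an operator on $\mathbb C^T$, extended by zero, for each $s$-subset $T\subseteq[n]$. With $T$ uniform, define
$$\langle Y_T\rangle=\frac ns\,\mathbb E_TY_T .$$
This operation preserves the semidefinite order, and $\langle\mathrm{Id}_T\rangle=\mathrm{Id}$. Averages of this kind also appear in the study of sparse semidefinite cones [13]. Part (i) below is a form of Welch's bound [14] that is suited to tensor products.

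**Lemma 5.** *Let $P$ be an orthogonal projection of rank $m$ on $\mathbb C^{2m}$. Put $Z=2P-\mathrm{Id}$ and $\gamma=\sqrt\theta/20$.*

(i) *There is a sum $\tau$ of matrices $uu^*$, with $s$-sparse $u$, such that $\operatorname{tr}\tau=n$ and $\|\tau-\mathrm{Id}-\gamma Z\|\le2\gamma^2$.*

(ii) *There are Hermitian operators $h_T$ on $\mathbb C^T$ with $\|h_T\|\le3$, $\langle h_T\rangle=\theta Z$ and $\langle h_T^2\rangle\preceq9\theta\,\mathrm{Id}$.*

*Proof.* Split $Z=D+F$ into its diagonal and off-diagonal parts. Then $\operatorname{tr}Z=0$, $\|D\|\le1$ and $\|F\|\le2$. Put $\theta'=(s-2)/(n-2)\le\theta$. Counting the sets $T$ that contain one, two or three given indices gives
$$\langle D_T\rangle=D,\qquad\langle F_T\rangle=\theta F,\qquad \langle (F_T)^2\rangle=\theta\bigl[(1-\theta')\operatorname{diag}(F^2)+\theta'F^2\bigr]\preceq4\theta\,\mathrm{Id}.$$

For (ii), take $h_T=F_T+\theta D_T$ and use $h_T^2\preceq2(F_T)^2+2\theta^2\mathrm{Id}_T$.

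For (i), take
$$2\tau=\Bigl\langle\bigl(\mathrm{Id}_T+\tfrac\gamma\theta F_T\bigr)^2\Bigr\rangle+\Bigl(\mathrm{Id}+2\gamma D-\tfrac{\gamma^2}\theta\operatorname{diag}(F^2)\Bigr).$$
The last bracket is a non-negative diagonal matrix, so $\tau$ has the required form. Expanding gives
$$\tau=\mathrm{Id}+\gamma Z+\frac{\gamma^2\theta'}{2\theta}\bigl(F^2-\operatorname{diag}(F^2)\bigr).$$
The matrix $F^2-\operatorname{diag}(F^2)$ is traceless and has norm at most $4$. ∎

Let $V$ be a set of $v$ levels, and let $Y$ be a sum of matrices $uu^*$, each $u$ supported in a box of $[n]^V$. Sum $\|\Phi(u\otimes e_y)\|^2$ over these $u$ and over the basis vectors $e_y$ of the other levels. With $\rho=\Phi^*\Phi/\|\Phi\|_2^2$, this gives
$$\Lambda_-\,n^{-v}\operatorname{tr}Y\ \le\ \nu\operatorname{tr}(\rho^VY)\ \le\ \Lambda_+\,n^{-v}\operatorname{tr}Y. \tag{6}$$
Both lower bounds follow by choosing $Y$. We may assume $\Phi\neq0$.

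*Proof of Theorem 1(a).* If $L<C_0\log2r$, the claim follows from $\Lambda_+\ge\nu$, provided $c\le1/C_0$. Otherwise apply Lemma 4.

By Markov's inequality, the indices $a$ whose inner average in (4) is at most $1/50$ have total weight at least $1/2$. Fix one of them with $p_a\ge1/(2r^2+2)\ge(2r)^{-2}$. Let $Z_\ell$ and $\tau_\ell$ belong to $P_{a\ell}$ as in Lemma 5(i).

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we have
$$\log\tau_\ell\succeq\gamma Z_\ell-4\gamma^2\mathrm{Id}\succeq\gamma\bigl(Z_\ell-\tfrac15\mathrm{Id}\bigr).$$
The average of $\operatorname{tr}(\rho_a^\ell Z_\ell)$ over $\ell\in V$ is at least $24/25$. For $Y=\bigotimes_{\ell\in V}\tau_\ell$, Jensen's inequality in an eigenbasis of $Y$ gives
$$\operatorname{tr}(\rho^VY)\ge p_a\operatorname{tr}(\rho_aY)\ge p_a\exp\Bigl(\sum_{\ell\in V}\operatorname{tr}(\rho_a^\ell\log\tau_\ell)\Bigr)\ge(2r)^{-2}e^{\gamma v/2}.$$
Now use (6), together with $\operatorname{tr}Y=n^v$, $v\ge L/2$ and $\gamma\ge\sqrt{s/m}/40$. ∎

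For that proof, one component $\rho_a$ sufficed. To make $\|\Phi x\|$ small, we must avoid all components at once.

*Proof of Theorem 2(a).* If $r=1$, then $\rho=\bigotimes_\ell\rho^\ell$ with $\operatorname{rank}\rho^\ell\le m$. Choose projections $P_\ell$ of rank $m$ with $\rho^\ell P_\ell=0$. Lemma 5(i) gives $\operatorname{tr}(\rho^\ell\tau_\ell)\le1-\gamma+2\gamma^2\le1-\gamma/2$. Inequality (6) with $V=[L]$ proves the claim for $r=1$.

For general $r$, let $b=\lceil C_1\theta^{-1}\log2r\rceil$ with a large absolute constant $C_1$. We first show that
$$L\ge b\quad\Longrightarrow\quad\Lambda_-\le\nu/2 . \tag{7}$$

Apply Lemma 4. For a box $T=\prod_{\ell\in V}T_\ell$, define the operator
$$\Sigma_{a,T}=\sum_{\ell\in V}h_{a\ell,T_\ell}\qquad\text{on }\bigotimes_{\ell\in V}\mathbb C^{T_\ell}.$$
Here $h_{a\ell,T_\ell}$ belongs to $P_{a\ell}$ as in Lemma 5(ii) and acts on level $\ell$. Let $\Pi_{a,T}$ be the spectral projection of $\Sigma_{a,T}$ for $(-\infty,\theta v/2]$. Let $\Pi_T$ project onto the intersection of the ranges of the $\Pi_{a,T}$ over all $a$. Extend $\langle\cdot\rangle$ to boxes as $(n/s)^v\,\mathbb E_T$, which factorises over the levels. We will use (6) with $Y=\langle\Pi_T\rangle$.

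*The trace of $Y$ is large.* We have $e^y\le1+y+y^2$ for $|y|\le1$, and $\operatorname{tr}Z=0$. So Lemma 5(ii) gives
$$n^{-v}\operatorname{tr}\langle e^{t\Sigma_{a,T}}\rangle\le(1+9t^2\theta)^v\qquad(0\le t\le1/3).$$
Taking $t=1/36$ yields
$$n^{-v}\operatorname{tr}\langle\mathrm{Id}_T-\Pi_{a,T}\rangle\le e^{9t^2\theta v-t\theta v/2}=e^{-\theta v/144}.$$
The codimension of an intersection is at most the sum of the codimensions. For large $C_1$, it follows that
$$n^{-v}\operatorname{tr}Y\ge1-(r^2+1)e^{-\theta v/144}\ge\tfrac12 .$$

*The overlap of $Y$ with $\rho^V$ is small.* Fix $a$ and put $g_\ell=\theta\,\mathrm{Id}_{T_\ell}-h_{a\ell,T_\ell}$. Then $\langle g_\ell\rangle=2\theta(\mathrm{Id}-P_{a\ell})$ and $\langle g_\ell^2\rangle\preceq19\theta\,\mathrm{Id}$. Expanding the square, and using that projections on different levels commute, we get
$$\bigl\langle(\theta v\,\mathrm{Id}_T-\Sigma_{a,T})^2\bigr\rangle\preceq19\theta v\,\mathrm{Id}+4\theta^2v\sum_{\ell\in V}(\mathrm{Id}-P_{a\ell}).$$
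Also $\Pi_T\preceq\Pi_{a,T}\preceq4(\theta v)^{-2}(\theta v\,\mathrm{Id}_T-\Sigma_{a,T})^2$. With (4) and large $C_1$, this gives
$$\operatorname{tr}(\rho^VY)\le\sum_ap_a\operatorname{tr}\bigl(\rho_a\langle\Pi_{a,T}\rangle\bigr)\le\frac{76}{\theta v}+\frac{16}{100}\le\frac14 .$$
These two estimates and (6) prove (7).

*Iteration.* For a set $J$ of levels, define
$$\Phi^{[J]}x=n^{-(L-|J|)/2}\sum_ye_y\otimes\Phi(x\otimes e_y), \tag{8}$$
where $y$ runs over the words on the other levels. This matrix has the form (2) with $|J|$ levels and the same $r$, since the other factors can be absorbed into the $w_j$. It satisfies
$$\nu(\Phi^{[J]})=\nu(\Phi),\qquad \|\Phi^{[J]}x\|^2=\nu\bigl(\Phi(x\otimes\cdot)\bigr).$$

Let $J$ consist of the first $b$ levels. By (7), there is a unit vector $x$ supported in a box with $\nu(\Phi(x\otimes\cdot))\le\nu(\Phi)/2$. The matrix $\Phi(x\otimes\cdot)$ again has the form (2), now with $L-b$ levels. Perform this step $\lfloor L/b\rfloor$ times and then select a shortest column. We obtain $\Lambda_-\le2^{-\lfloor L/b\rfloor}\nu$. Since $b\le C(m/s)\log2r$, the claim follows. ∎

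### C. The constructions

Both constructions are stacks, with $w_j=r^{-1/2}e_j$. The first uses two published facts.

- Let $A\in\mathbb R^{m\times n}$ have independent uniform entries $\pm m^{-1/2}$. Then $\delta_s(A)\le\beta_0:=C\sqrt{s\log n/m}$ with probability at least $1-1/n$, provided $\beta_0<1$ [15, Thm. 9.2].
- Lust-Piquard's noncommutative Khintchine inequality (see Ref. [16]): for Hermitian $Y_t$, independent uniform signs $\varepsilon_t$ and even $p\geq 2$,
$$\mathbb E\Bigl\|\sum_t\varepsilon_tY_t\Bigr\|_p\le\sqrt p\,\Bigl\|\sum_tY_t^2\Bigr\|_{p/2}^{1/2}.$$

**Lemma 6.** *Let $\beta=C_2\sqrt{s\log n/m}$ with a suitable absolute constant $C_2\ge1$, and suppose $\beta<1$. There is a distribution on real $m\times n$ matrices $A$ with unit columns and $\delta_s(A)\le\beta$ such that $E=A^TA-\mathrm{Id}$ has mean zero and, for independent copies $E_1,\dots,E_k$,*
$$\mathbb E\,\bigl\|(E_1\otimes\dots\otimes E_k)_\Theta\bigr\|\le\beta^k\qquad\text{for every $k$ and every $s$-tree }\Theta\subseteq[n]^k .$$

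*Proof.* Let $K$ be a Hermitian matrix indexed by a set $\Omega$. Let $\Omega'\subseteq\Omega\times[n]$ contain at most $s$ pairs with any given first entry. Let $A$ have unit columns, and put $G=A^TA$. Since $-\|K\|\,\mathrm{Id}\otimes G\preceq K\otimes G\preceq\|K\|\,\mathrm{Id}\otimes G$, we have
$$\|(K\otimes G)_{\Omega'}\|\le(1+\delta_s(A))\,\|K\| . \tag{9}$$

The map $\mathcal T(X)=(X\otimes G)_{\Omega'}/(1+\delta_s(A))$ is positive and satisfies $\mathcal T(\mathrm{Id})\preceq\mathrm{Id}$. For $X\succeq0$ and $q\ge1$, Jensen's inequality in an eigenbasis of $\mathcal T(X)$ gives
$$\operatorname{tr}\bigl(\mathcal T(X)^q\bigr)\le\operatorname{tr}\mathcal T(X^q)\le s\operatorname{tr}X^q. \tag{10}$$
The last step uses that $G$ has unit diagonal.

Now let $A$ be the random sign matrix, with rows $m^{-1/2}g_t^T$. Put $Y_t=(K\otimes g_tg_t^T)_{\Omega'}$. Then $Y_t=B_tKB_t^T$, where $B_t$ consists of the rows of $\mathrm{Id}\otimes g_t$ indexed by $\Omega'$. Since $B_t^TB_t\preceq s\,\mathrm{Id}$, we have
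$$\sum_tY_t^2\preceq sm\,(K^2\otimes G)_{\Omega'},\qquad (K\otimes E)_{\Omega'}=\frac1m\sum_t(Y_t-\mathbb EY_t).$$
Symmetrisation, the Khintchine inequality and (10) with $q=p/2$ yield
$$\mathbb E\|(K\otimes E)_{\Omega'}\|_p\le2\sqrt{ps/m}\;s^{1/p}\;\mathbb E\bigl(1+\delta_s(A)\bigr)^{1/2}\,\|K\|_p .$$

We always have $\delta_s(A)\le s$, so $\mathbb E(1+\delta_s(A))\le3$. Take $p=2\lceil\log s\rceil$, so that $s^{1/p}\le\sqrt e$. Condition $A$ on $\delta_s(A)\le\beta_0$, which at most doubles the left side. For suitable $C_2$, the conditioned distribution then satisfies
$$\mathbb E\|(K\otimes E)_{\Omega'}\|_p\le\beta\|K\|_p .$$
It is invariant under sign changes of columns, so $\mathbb EE=0$. Apply the last inequality to the successive prefix sets of $\Theta$, starting from the $1\times1$ matrix $K=1$, and use $\|\cdot\|\le\|\cdot\|_p$. ∎

*Proof of Theorem 1(b).* If $\beta L\le\delta/2$, a single Kronecker product suffices by (1). Otherwise put
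$$\kappa=\max\{e^3,(2/\delta)\log(2/\delta)\},\qquad k=\lceil\kappa\beta L\rceil .$$
Then $\log(2/\delta)\le k\le2\kappa\beta L\le L$, where the last inequality follows from the assumption on $m$. The number of sets $U\subseteq[L]$ with $|U|\le k$ is
$$\mathcal N\le(eL/k)^k\le(e^2\beta)^{-k}.$$

*Choice of the factors.* Draw all $A_{j,\ell}$ independently from Lemma 6. Write $G_{j,\ell}=\mathrm{Id}+E_{j,\ell}$ for their Gram matrices. Put $E_{j,U}=\bigotimes_{\ell\in U}E_{j,\ell}$ and $\eta=(\beta/s)^k$. We require two properties.

1. For $0<|U|<k$, every entry of $r^{-1}\sum_jE_{j,U}$ has modulus at most $\eta$.
2. For $|U|=k$ and every $s$-tree $\Theta\subseteq[n]^U$, we have $r^{-1}\sum_js^{-k}\|(E_{j,U})_\Theta\|\le2\eta$.

These are at most $\mathcal Nn^{ks^k}$ conditions. By Lemma 6, each holds if a certain average of $r$ independent variables in $[-1,1]$ is within $\eta$ of its mean. By Hoeffding's inequality, they hold simultaneously with positive probability for
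$$r=\bigl\lceil2\eta^{-2}\log(4\mathcal Nn^{ks^k})\bigr\rceil .$$
Since $\beta\ge m^{-1/2}$ and $s,\log n\le m$, we have $r\le m^{Ck}$. This is the claimed bound on $r$.

*Verification.* The two properties concern only $k$ levels at a time, but they control all $s$-trees of depth $L$. Expand $\bigotimes_\ell(\mathrm{Id}+E_{j,\ell})$, and group the terms with at least $k$ factors $E_{j,\ell}$ by the positions of the first $k$. With identities on all unlisted levels, this gives
$$\Phi^*\Phi-\mathrm{Id}=\sum_{0<|U|<k}\frac1r\sum_jE_{j,U}\ +\sum_{|U|=k}\frac1r\sum_jE_{j,U}\otimes\bigotimes_{\ell>\max U}G_{j,\ell}.$$
Restrict this identity to an $s$-tree $\Omega$. The term for $U$ is block diagonal with respect to the letters on its unlisted levels. Each block is indexed by a slice of $\Omega$.

If $|U|<k$, a block has size at most $s^k$. By property 1, its norm is at most $s^k\eta=\beta^k$.

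If $|U|=k$, let $\Theta$ be the projection of the slice onto the levels in $U$. This is an $s$-tree that does not depend on $j$. Apply (9) once for each level $\ell>\max U$, and then property 2. The norm of the block is at most
$$(1+\beta)^L\,\frac1r\sum_j\|(E_{j,U})_\Theta\|\le2e^{\beta L}\beta^k .$$

Summing over $U$, we obtain
$$\|(\Phi^*\Phi-\mathrm{Id})_\Omega\|\le2\mathcal Ne^{\beta L}\beta^k\le2e^{\beta L-2k}\le2e^{-k}\le\delta .\qquad∎$$

For the lower inequality alone, the factors need not be restricted isometries. We use signed hashing matrices, as in CountSketch [17], with seeds coupled through a linear code.

*Proof of Theorem 2(b).* Let $q\in[n,2n)$ and $m'\in(m/2,m]$ be powers of two, and regard $[n]$ as a subset of $\mathbb F_q$. Fix an additive surjection $\pi$ from $\mathbb F_q$ onto a group of order $m'$. Fix a non-trivial additive character $\chi:\mathbb F_q\to\{\pm1\}$. Put
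$$k=\min\bigl\{L,\ \lceil2e^2Ls/m+\log(1/\delta)\rceil\bigr\},\qquad\mathcal N=\sum_{i\le k}\binom Li\le(eL/k)^k\le n^k .$$

Choose $\alpha_1,\dots,\alpha_L\in\mathbb F_q^d$ greedily so that any $k$ of them are linearly independent. Each step excludes at most $\mathcal Nq^{k-1}$ vectors, so this is possible with $q^d\le\mathcal Nq^k$. Index the terms by pairs $j=(f,g)\in\mathbb F_q^d\times\mathbb F_q^d$, and define
$$A_{j,\ell}\,e_a=\chi\bigl((g\cdot\alpha_\ell)a\bigr)\,e_{\pi((f\cdot\alpha_\ell)a)},\qquad a\in[n].$$
The stack has unit columns, and $r=q^{2d}\le(2n^2)^{2k}$ as required.

Call two words $i,i'\in[n]^L$ *$f$-equivalent* if
$$\sum_\ell(i_\ell-i'_\ell)\alpha_\ell=0\qquad\text{and}\qquad\pi\bigl((f\cdot\alpha_\ell)(i_\ell-i'_\ell)\bigr)=0\ \text{ for all }\ell .$$
Averaging over $g$ shows that $(\Phi^*\Phi)_{ii'}$ is the probability, over uniform $f$, that $i$ and $i'$ are $f$-equivalent. For $x$ supported in an $s$-tree $\Omega$, it follows that
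$$\|\Phi x\|^2=\mathbb E_f\sum_{\text{classes }\mathcal C}\Bigl|\sum_{i\in\mathcal C}x_i\Bigr|^2\ \ge\ \sum_{i\in\Omega}|x_i|^2\,\Pr_f[\,i\text{ has no other equivalent word in }\Omega\,].$$

Distinct equivalent words differ in more than $k$ positions. If $k=L$, there are none, and we are done.

Otherwise fix $i\in\Omega$. For an equivalent word $i'\in\Omega\setminus\{i\}$, let $U$ be the first $k$ positions at which it differs from $i$. Given $U$, the tree property leaves at most $s^k$ possibilities for the letters of $i'$ on $U$. The values $f\cdot\alpha_\ell$ for $\ell\in U$ are independent and uniform. Hence each possibility satisfies the $k$ conditions on $U$ with probability $(m')^{-k}$. The probability that $i$ has another equivalent word in $\Omega$ is therefore at most
$$\binom Lk\Bigl(\frac{2s}m\Bigr)^k\le\Bigl(\frac{2eLs}{mk}\Bigr)^k\le e^{-k}\le\delta .\qquad∎$$

## III. Sampling complexity in the checkable regime

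Ref. [1] observes that the HiRIP of a Kronecker power can be certified in time polynomial in $n^L$ when $S=s^L$ is at most of order $L^L$. It estimates that this costs at least about $S^2$ rows. We now find the exact exponent at the boundary $s=L$, and how it changes when terms are added.

Consider plain sums of at most $r$ Kronecker products. The factors on level $\ell$ may have any number $m_\ell$ of rows, so the total is $M=\prod_\ell m_\ell$. Let $M_{\rm two}$ be the least $M$ that allows a HiRIP constant at most $\delta$. Let $M_{\rm low}$ be the least $M$ that allows $\Lambda_-\ge(1-\delta)\nu>0$.

**Corollary 7.** *Fix $\delta\in(0,1)$ and an integer $a\ge4$. Let $s=L$, $n=L^a$ and $L\to\infty$. Then the following hold.*

| Number of terms $r$ | $M_{\rm two}$ | $M_{\rm low}$ |
|---|---|---|
| $1$ | $S^{3+o(1)}$ | $S^{3+o(1)}$ |
| $L^b$, for any sufficiently large fixed integer $b$ | $S^{3+o(1)}$ | $S^{2+o(1)}$ |
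| $\lceil\exp(L^\alpha)\rceil$, for fixed $0<\alpha<1$ | $S^{3-2\alpha+o(1)}$ | $S^{2-\alpha+o(1)}$ |

*Proof.* Set $\alpha=0$ in the first two rows, so that $\log2r=L^{\alpha+o(1)}$ in every case. Let $\mu>1$ be the claimed exponent, and let $\varepsilon>0$ be small.

For the upper bounds, use $m=\lceil L^{\mu+\varepsilon}\rceil$. With $\mu=3-2\alpha$, Theorem 1(b) needs only $\log r\le L^{\alpha-\varepsilon/2+o(1)}$. For $\alpha=0$ and large $L$ this is a single term, which covers both entries of the first row. With $\mu=2-\alpha$, Theorem 2(b) needs only $\log r=O((1+L^{\alpha-\varepsilon})\log L)$. Absorbing the $w_j$ into the first level gives $M\le rm^L=S^{\mu+\varepsilon+o(1)}$.

For the lower bounds, let $m=\lceil L^{\mu-\varepsilon}\rceil$ and $J=\{\ell:m_\ell\le m\}$. After padding with zero rows, the matrix $\Phi^{[J]}$ from (8) has the form (2) with $|J|$ levels. It has the same $\nu$ as $\Phi$, and its isometry bounds lie between those of $\Phi$.

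Theorem 1(a) gives $|J|=O(\sqrt{m/s}\,\log2r)$ in the case of $M_{\rm two}$. Theorem 2(a) gives $|J|=O((m/s)\log2r)$ in the case of $M_{\rm low}$, and $|J|=O(\sqrt{m/s})$ if $r=1$. In every case $|J|=o(L)$. Hence $M\ge m^{L-|J|}\ge S^{\mu-\varepsilon-o(1)}$. Letting $\varepsilon\to0$ completes the proof. ∎

In this regime, the bottleneck for the HiRIP of Kronecker measurements is therefore cubic. The choice of factors, unequal factor sizes and polynomially many additional terms all leave the exponent unchanged. Reaching $S^{2+o(1)}$ rows requires $\exp(L^{1/2-o(1)})$ terms.

## IV. Conclusions

For $2\le s\le m\le n/2$, the accumulation of distortion in the product bound of Ref. [1] cannot be avoided by adding a few Kronecker products. Up to polylogarithmic factors in $n$, the logarithm of the required number of terms is $1+Ls/m$ for the lower inequality. It is $1+L\sqrt{s/m}$ for the HiRIP when $m\gtrsim s\log n$. The lower bounds use only vectors supported in boxes, while the constructions work for all hierarchical supports. The same thresholds therefore hold for every model between the two, including the multilevel form of the Kronecker-supported model in Ref. [4].

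The logarithmic gaps remain open. The construction in Theorem 1(b) is probabilistic, and we give no efficient certificate for it. The construction in Theorem 2(b) is deterministic, but we give no efficient decoder for it.
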